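# An Interval Step Control for Singular Paths, Complete Among First-Order Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a step control for continuation along the zero set of a continuously differentiable map $H$ of $n+1$ variables into $\mathbf R^n$, with no assumption on the rank of $H'$. Given convergent interval enclosures of $H$ and $H'$, the control (i) accepts a step only if a connected set of zeros leads from the old region to the new one; (ii) accepts exactly when this remains true for all maps near $H$ in the $C^1$ norm; and hence (iii) accepts every step that can be proved correct from finitely many enclosures of $H$ and $H'$ containing the true ranges in their interiors. In particular, it passes all singular points of an unbranched path that has at least one regular point. It does not halt when the answer is unstable, and we give no bound on its running time. Examples show that it proves more than function values alone can, and that second derivatives can prove more still.

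## 1. MOTIVATION AND INTRODUCTION

We take for granted the elements of continuation methods [1], of interval arithmetic [18], and of the Brouwer degree [3]. Our subject is the set

$$\mathbf Z=\{Y\in\Omega \mid H(Y)=0\},\tag{1.1}$$

where $\Omega\subset\mathbf R^{n+1}$ is open, $n\ge1$, and $H:\Omega\to\mathbf R^n$ is continuously differentiable. A zero is *regular* if $H'$ has rank $n$ there, and *singular* otherwise.

A predictor-corrector method may jump from one component of $\mathbf Z$ to another without warning. Kearfott [11] showed how to rule this out with an interval Newton test. By Theorems 2.3 and 2.6 of that paper, an accepted step ends on the arc where it began. By Theorem 2.7, short steps are accepted if $H'$ has full rank and the predictor is not orthogonal to the arc.

Later work has made such verification much more efficient; see [17], [5] and [2]. Lee has bounded the number of steps [13] and has certified computed paths a posteriori [14]. All these methods prove the path regular, so they must stop at its first singular point. Guillemot and Lairez [9] show that their tracker terminates exactly when the path stays regular and bounded. Computer-assisted proofs of bifurcation, such as [16], make use of exact structure, for instance a symmetry.

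A second line of work uses the degree. It gives connected sets of solutions without any rank condition [15], [19], it can be computed in interval arithmetic [6], and it verifies singular zeros [12]. The closest precedent for our result is due to Franek, Ratschan and Zgliczynski [7]. They show that the degree detects exactly those square systems whose solvability survives small uniform perturbations. That is a completeness theorem for methods which see only function values.

We determine which steps can be verified from function values and Jacobian matrices together, which is the information used in [11]. Neither line of work gives the answer. A regular arc stays a single strand under a $C^1$-small perturbation, whereas a uniformly small one can split it into several. Regular arcs therefore act as channels of capacity one between the singular parts of $\mathbf Z$, and the right criterion is a cut condition in a network.

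Theorem 2.3 shows that this condition excludes jumping. Theorem 2.6, our main result, shows that it holds whenever the connection is stable in the $C^1$ norm. We are not aware of an earlier result of this kind. Of the hypotheses of [11], only continuous differentiability remains, and the step need not be short.

Our conclusion is that two regions are joined by a connected set of zeros. Uniqueness of the corrected point and nonsingularity along the way, which [11] also obtains, can be false in our setting. On regular stretches the test of [11] still supplies them, at lower cost.

Section 2 contains the test and the theorems about it. Section 3 turns the test into algorithms, Section 4 treats three examples, and Section 5 summarizes.

## 2. THE UNDERLYING CONNECTION TEST

Put $m=n+1$. Boldface letters denote sets, and $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and spectral norms. A step consists of a region $\mathbf P$ which we leave, a region $\mathbf Q$ which we hope to reach, and a box $\mathbf X$ containing both.

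**ASSUMPTION 2.1.** *$\mathbf X$ is a bounded open box with $\overline{\mathbf X}\subset\Omega$. Each of $\mathbf P$ and $\mathbf Q$ is a finite union of open boxes. The closures of all the boxes making up $\mathbf P$ and $\mathbf Q$ are pairwise disjoint and lie in $\mathbf X$.*

This assumption is in force throughout. Let $\|G\|_1$ be the maximum of $|G|$ and $\|G'\|$ over $\overline{\mathbf X}$. A map $G$ *joins* $\mathbf P$ to $\mathbf Q$ if it vanishes on a compact connected subset of $\mathbf X$ that meets both. We say that $H$ joins them *stably* if every $C^1$ map $G$ with $\|G-H\|_1$ small enough joins them.

We use three classical facts.

**(F1)** Let $\mathbf K,\mathbf A,\mathbf B\subset\mathbf R^m$ be compact, with $\mathbf A\cap\mathbf B=\emptyset$. If no connected subset of $\mathbf K$ meets both $\mathbf A$ and $\mathbf B$, then some continuous function on $\mathbf R^m$ is negative on $\mathbf A$, positive on $\mathbf B$, and nowhere zero on $\mathbf K$. This is Whyburn's separation lemma [21] combined with Tietze's theorem.

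**(F2)** Let $\mathbf N\subset\mathbf R^d$, $d\ge2$, be a compact connected $d$-manifold with smooth boundary. A continuous map $\partial\mathbf N\to\mathbf R^d\setminus\{0\}$ of total degree zero extends to a map $\mathbf N\to\mathbf R^d\setminus\{0\}$. This is Hopf's theorem [10, Chapter 5].

**(F3)** Let integers $b_v$ with sum zero be given at the vertices of a finite directed multigraph. Suppose that, for each set $S$ of vertices, $\sum_{v\in S}b_v$ is at most the number of edges leaving $S$. Then there is a flow with values in $\{0,1\}$ whose net outflow at each $v$ is $b_v$. One maximum flow computation finds either this flow or a set $S$ violating the hypothesis [8], [4].

Define the vector $T(Y)$ by

$$T(Y)\cdot V=\det\begin{pmatrix}H'(Y)\\ V^T\end{pmatrix}\qquad\text{for all }V\in\mathbf R^m .$$

The regular zeros form a $C^1$ curve, which we orient by its tangent $T$.

The *grid* $h\mathbb Z^m+\xi$ divides $\mathbf R^m$ into closed cubes of side $h$. A *face* is a closed $n$-dimensional face of one of these cubes. A face is *transversal* if every zero on it lies in its relative interior and satisfies $T\cdot\nu\ne0$, where $\nu$ is the normal. Such a face has finitely many zeros, possibly none.

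Let $\mathbf W\subset\mathbf X$ be a finite union of cubes. Its boundary is the union of the faces that belong to just one of these cubes. A zero on a transversal boundary face is an *entrance* if $T$ points into $\mathbf W$, and an *exit* otherwise.

We call $\mathbf W$ *admissible* if each boundary face is contained in $\mathbf P$, is contained in $\mathbf Q$, or is transversal. The zeros on boundary faces contained in neither $\mathbf P$ nor $\mathbf Q$ are the *gates* of $\mathbf W$. Let $i(\mathbf W)$ of the gates be entrances and $o(\mathbf W)$ be exits.

A continuous function $g:\mathbf R^m\to\mathbf R$ is *compatible* with $\mathbf W$ if it is negative on the boundary faces contained in $\mathbf P$, positive on those contained in $\mathbf Q$, and nonzero at the gates. The square system $(H,g)$ then has no zero on $\partial\mathbf W$, so its degree $\deg((H,g),\mathbf W)$ at $0$ is defined. Put

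$$b(\mathbf W)=\deg((H,g_0),\mathbf W),$$

where $g_0$ is compatible and positive at every gate. A linear homotopy shows that the choice of $g_0$ does not matter.

We call an admissible set $\mathbf W$ a *certificate* if

$$b(\mathbf W)>o(\mathbf W)\qquad\text{or}\qquad b(\mathbf W)<-i(\mathbf W).\tag{2.1}$$

The next lemma identifies $b(\mathbf W)$ as the net number of strands that enter $\mathbf W$ from $\mathbf P$. The first inequality thus says that more strands come in from $\mathbf P$ than the gates can let out. Nothing is required of $H'$ inside $\mathbf W$.

**LEMMA 2.2.** *(a) Suppose all boundary faces of $\mathbf W$ are transversal, and $g$ is continuous and nonzero at the zeros on them. Then $\deg((H,g),\mathbf W)$ is the number of entrances where $g<0$, minus the number of exits where $g<0$.*

*(b) Suppose $\mathbf W$ is admissible and $g$ is compatible. Let $g$ be negative at $i_g$ entrance gates and at $o_g$ exit gates. Then*

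$$\deg((H,g),\mathbf W)=b(\mathbf W)+i_g-o_g .\tag{2.2}$$

**PROOF OF LEMMA 2.2:** By Sard's theorem there are smooth maps $G$, arbitrarily close to $H$ in $\|\cdot\|_1$, such that $0$ is a regular value of $G$ and of its restriction to every cell of the grid in $\mathbf W$. On a face that is transversal for $H$, the zeros of such a $G$ correspond one to one with nearby zeros of $H$, and they cross in the same directions.

The zeros of $G$ in $\mathbf W$ form finitely many closed curves and arcs, each arc running from an entrance to an exit. Approximate $g$ by a smooth function having only simple zeros on these curves. Close approximations do not change the degree.

The index of a zero of $(G,g)$ is the sign of the derivative of $g$ along the oriented curve. A closed curve therefore contributes $0$. An arc contributes $1$ if $g<0$ at its entrance, less $1$ if $g<0$ at its exit. This proves (a).

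For (b), make this count for both $g$ and $g_0$, with the same $G$. The zeros on faces contained in $\mathbf P$ or $\mathbf Q$ contribute equally to the two counts, and the gates contribute the difference $i_g-o_g$. ∎

**THEOREM 2.3.** *If $\mathbf W$ is a certificate, then a connected subset of $\mathbf Z\cap\mathbf W$ meets both $\mathbf P$ and $\mathbf Q$. Moreover, $\mathbf W$ is a certificate for all maps near $H$ in $\|\cdot\|_1$, so $H$ joins $\mathbf P$ to $\mathbf Q$ stably.*

**PROOF OF THEOREM 2.3:** Suppose there is no such subset. Apply (F1) to $\mathbf Z\cap\mathbf W$ and to the unions of the boundary faces contained in $\mathbf P$ and in $\mathbf Q$. We obtain a compatible $g$ such that $(H,g)$ has no zero in $\mathbf W$. By (2.2), $b(\mathbf W)=o_g-i_g$. This number lies between $-i(\mathbf W)$ and $o(\mathbf W)$, contrary to (2.1).

Under a $C^1$-small perturbation, transversal faces stay transversal and the gates move only slightly, keeping their directions. The same $g_0$ still serves, and the degree is unchanged. ∎

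The converse takes more work. We first show what happens when a family of admissible sets yields no certificate.

**LEMMA 2.4.** *Let $\mathbf W_1,\dots,\mathbf W_N$ be admissible sets on one grid, with disjoint interiors. Then either some union of them is a certificate, or there is a function $g$, compatible with all of them, such that $\deg((H,g),\mathbf W_v)=0$ for every $v$. Once the gates and the numbers $b(\mathbf W_v)$ are known, one maximum flow computation finds such a union if there is one.*

**PROOF OF LEMMA 2.4:** Form a graph with vertices $1,\dots,N,\infty$ and one edge for each gate. The edge runs from the set which the curve leaves at that gate to the set which it enters. A cube in none of the sets is represented by $\infty$. Put $b_v=b(\mathbf W_v)$ and $b_\infty=-\sum_{v\le N}b_v$.

For $S\subset\{1,\dots,N\}$, the union $\mathbf W_S$ of the corresponding sets is admissible. Its gates are the edges with exactly one end in $S$. One function $g_0$ serves for all these sets, so additivity of the degree gives $b(\mathbf W_S)=\sum_{v\in S}b_v$.

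The hypothesis of (F3) for $S$ now reads $b(\mathbf W_S)\le o(\mathbf W_S)$. For the complement of $S$ it reads $-b(\mathbf W_S)\le i(\mathbf W_S)$. Violations of that hypothesis therefore correspond exactly to unions that are certificates.

If there is none, take the flow given by (F3). Choose $g$ compatible with all the sets, negative at the gates that carry flow, and positive at the other gates. By (2.2), all the degrees vanish. ∎

A zero degree allows zeros to be cancelled, by (F2), but in general only with a perturbation whose derivative is large. The next lemma shows that near a singular zero the derivative can be kept small. The removal of an isolated zero of index $0$ by a $C^1$-small perturbation was studied by Simon and Titus [20]. We need a version that can also create zeros, that leaves other zeros in place, and that has a uniform constant.

Call a smooth map $F=(G,g):\mathbf R^m\to\mathbf R^n\times\mathbf R$ *nondegenerate* if $F'$ is nonsingular at each of its zeros. The *index* of a zero is the sign of $\det F'$.

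**LEMMA 2.5.** *Let $F=(G,g)$ be nondegenerate, let $\epsilon,s>0$, and let $\mathbf B$ be the open ball of radius $10s$ about $Y_*$. Suppose that*

$$|G(Y_*)|\le\epsilon s,\qquad \|G'-A\|\le\epsilon\ \text{ on }\mathbf B,$$

*where $A$ has rank less than $n$. Let $E$ be a set of zeros of $F$ within $3s$ of $Y_*$. Let $e_1,\dots,e_l\in\{-1,1\}$, $l\ge0$, have the same sum as the indices of the points of $E$.*

*Then there is a nondegenerate $\tilde F=(\tilde G,\tilde g)$, equal to $F$ outside a compact subset of $\mathbf B$, with the following properties.*

1. *Its zeros are the zeros of $F$ not in $E$, with unchanged indices, together with $l$ new zeros within $s$ of $Y_*$, of indices $e_1,\dots,e_l$.*
2. *$|\tilde G-G|\le123\,\epsilon s$ and $\|\tilde G'-G'\|\le123\,\epsilon$.*

**PROOF OF LEMMA 2.5:** Take $Y_*=0$. Orthogonal changes of coordinates in $\mathbf R^m$ and $\mathbf R^n$ multiply all indices by a common sign. We may therefore assume $A=[\operatorname{diag}(a_1,\dots,a_n)\ \ 0]$, with $a_1\ge\dots\ge a_n=0$.

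Let $j\le n-1$ be the number of the $a_i$ that exceed $10\epsilon$, and put $D=\operatorname{diag}(a_1,\dots,a_j)$. Write $Y=(U,V)$ and $G=(G_1,G_2)$, where $U$ and $G_1$ have $j$ components. Then $V$ has $d=m-j\ge2$ components. If $j=0$, then $U$ and $G_1$ are absent. On $\mathbf B$ we have

$$\|G_2'\|\le11\epsilon,\qquad |G_2|\le111\,\epsilon s .\tag{2.3}$$

We first eliminate $U$. On $\mathbf B$, the map $Y\mapsto U-D^{-1}G_1(Y)$ has Lipschitz constant at most $1/10$ and norm at most $(s+|Y|)/10$. For fixed $V$ with $|V|\le5s$, it is thus a contraction of the ball $|U|\le s$. Hence $G_1(U,V)=0$ has a solution $U(V)$, which is smooth in $V$, is the only solution with $(U,V)\in\mathbf B$, and satisfies

$$|U(V)|\le(s+|V|)/9 .$$

Put $f(V)=(G_2,g)(U(V),V)\in\mathbf R^d$. The zeros of $f$ correspond to the zeros of $F$ in $\mathbf B$ with $|V|\le5s$. They have the same indices, by the Schur complement formula and because $\det\partial_UG_1>0$.

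Next we exchange the zeros. Choose $\rho\in(4s,5s)$ such that $f\ne0$ on $|V|=\rho$. From the ball $|V|<\rho$, remove small disjoint closed balls about the zeros that do not come from $E$. The remaining open set $\mathbf O$ is connected, since $d\ge2$, and $\deg(f,\mathbf O)=\sum e_i$.

Choose $l$ small disjoint closed balls in $\mathbf O\cap\{|V|<s/2\}$. On the $i$th, prescribe an affine isometry of determinant $e_i$ that vanishes at the center. The total degree on the boundary of the rest of $\mathbf O$ is then zero. By (F2) and smoothing, there is a smooth $\tilde f$, equal to $f$ outside a compact subset of $\mathbf O$, whose only zeros in $\mathbf O$ are these $l$ centers, with nonsingular derivatives and the prescribed indices.

Write $\tilde f-f=(\Delta_2,\Delta_g)$, extended by zero. Let $\chi(U)$ be smooth, equal to $1$ for $|U|\le s$ and to $0$ for $|U|\ge2s$. The map

$$\hat F=(G_1,\ G_2+\chi\Delta_2,\ g+\chi\Delta_g)$$

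differs from $F$ only where $|Y|\le6s$. Eliminating $U$ from $\hat F$ gives $\tilde f$, so $\hat F$ is nondegenerate and has property 1.

Finally we make the change in $G$ small. For $0<\tau<1$, choose a smooth $\psi$ with values in $[\tau,1]$, equal to $\tau$ for $|Y|\le6s$ and to $1$ for $|Y|\ge9s$, and with $|\nabla\psi|\le1/s$. Multiply the middle block of $\hat F$ by $\psi$. This changes neither the zeros nor their indices, and gives

$$\tilde G=(G_1,\ \psi G_2+\tau\chi\Delta_2).$$

By (2.3), $(\psi-1)G_2$ is bounded by $111\epsilon s$ and its derivative by $122\epsilon$. The function $\chi\Delta_2$ does not depend on $\tau$, so property 2 holds when $\tau$ is small. ∎

We also need to shrink the three regions slightly. Choose a smooth vector field $\Xi$ of compact support with two properties. Near the closure of each box of $\mathbf P$ or $\mathbf Q$, it equals the center of that box minus $Y$. Near $\partial\mathbf X$, it equals the center of $\mathbf X$ minus $Y$. For small $t>0$, the map $\varphi_t(Y)=Y+t\,\Xi(Y)$ is a diffeomorphism, and

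$$\varphi_t(\overline{\mathbf X})\subset\mathbf X,\qquad \varphi_t(\overline{\mathbf P})\subset\mathbf P,\qquad \varphi_t(\overline{\mathbf Q})\subset\mathbf Q .\tag{2.4}$$

Both $H\circ\varphi_t$ and $H\circ\varphi_t^{-1}$ tend to $H$ in $\|\cdot\|_1$ as $t\to0$.

We can now state the main result.

**THEOREM 2.6.** *Let $H$ be any $C^1$ map, and let Assumption 2.1 hold. The following are equivalent.*

*(a) $H$ joins $\mathbf P$ to $\mathbf Q$ stably.*

*(b) There is a certificate on a grid with rational $h$ and $\xi$.*

*(c) For almost every $\xi$, there is a certificate on one of the grids $2^{-k}\mathbb Z^m+\xi$, $k\ge0$.*

*If they fail, then $H$ is the limit in $\|\cdot\|_1$ of polynomial maps that do not join $\mathbf P$ to $\mathbf Q$.*

**PROOF OF THEOREM 2.6:** Theorem 2.3 shows that (b) implies (a).

Assume (c), and take $\xi$ such that no grid hyperplane contains a side of a box of $\mathbf P$ or $\mathbf Q$. A small translation of the certificate keeps it in $\mathbf X$ and does not change which of its faces are contained in $\mathbf P$ or $\mathbf Q$. It amounts to a $C^1$-small change of $H$, so the translate is a certificate by Theorem 2.3. This gives (b).

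It remains to assume that (c) fails and to construct, for a given $\eta>0$, a polynomial map within $\eta$ of $H$ that does not join $\mathbf P$ to $\mathbf Q$. After multiplying by a cutoff function equal to $1$ near $\overline{\mathbf X}$, we may assume that $H$ is $C^1$ on $\mathbf R^m$ and has compact support. Let $\Sigma$ be the set of singular zeros in $\overline{\mathbf X}$.

*Step 1: the grids.* The regular zeros form a $C^1$ curve. The critical values of each coordinate on this curve form a null set, and so does the projection of the curve to each coordinate plane. Hence, for almost every $\xi$ and all $k$,

$$\text{every face of }2^{-k}\mathbb Z^m+\xi\text{ that lies in }\mathbf X\text{ and misses }\Sigma\text{ is transversal.}\tag{2.5}$$

Since (c) fails, we may fix such a $\xi$ for which none of these grids carries a certificate.

Fix $\varphi=\varphi_t$ satisfying (2.4), $\|\varphi'\|\le2$ and $\|H\circ\varphi-H\|_1<\eta/2$. Let $\mathbf X',\mathbf P',\mathbf Q'$ be the images of $\overline{\mathbf X},\overline{\mathbf P},\overline{\mathbf Q}$ under $\varphi$. Put

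$$K=\lceil20\sqrt m\,\rceil+2,\qquad \epsilon=250^{-K^m}\eta/8 .$$

Choose $r=2^{-k}$ so small that $s=r\sqrt m$ satisfies the following conditions.

- $s\le1$.
- $\|H'(Y)-H'(\tilde Y)\|\le\epsilon$ whenever $|Y-\tilde Y|\le10s$.
- The sets $\mathbf X',\mathbf P',\mathbf Q'$ are more than $12s$ from the complements of $\mathbf X,\mathbf P,\mathbf Q$, respectively.

Call the cubes of side $r$ *coarse*. Let $\mathbf X_r,\mathbf P_r,\mathbf Q_r$ be the unions of the coarse cubes contained in $\mathbf X,\mathbf P,\mathbf Q$. They contain $\mathbf X',\mathbf P',\mathbf Q'$.

*Step 2: a family of admissible sets.* Consider the coarse cubes that are contained in $\mathbf X$ but in neither $\mathbf P$ nor $\mathbf Q$. Call such a cube *singular* if it meets $\Sigma$, and *regular* otherwise.

Call two singular cubes *adjacent* if they share a face that meets $\Sigma$. A *cluster* is the union of a connected class under this relation. A cluster is *free* if one of its cubes shares a face with a cube not contained in $\mathbf X$.

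If $\mathbf C$ is a regular cube, then by (2.5) the set $\mathbf Z\cap\mathbf C$ consists of finitely many disjoint curves $\gamma$. Each is either a closed curve in the interior of $\mathbf C$, or an arc that meets $\partial\mathbf C$ just at its two ends.

Choose a finer grid $2^{-k'}\mathbb Z^m+\xi$ such that no fine cube meets two curves of the same regular cube. Let $\mathbf N(\gamma)$ be the union of the fine cubes in $\mathbf C$ that meet $\gamma$. All its faces are transversal by (2.5). The only zeros on its boundary are the ends of $\gamma$, one an entrance and the other an exit.

A cluster that is not free is also admissible on the fine grid. Indeed, suppose that a coarse boundary face of the cluster meets $\Sigma$. The cube on the other side lies in $\mathbf X$, meets $\Sigma$, and is not in the cluster. It is therefore contained in $\mathbf P$ or in $\mathbf Q$, and so is the face. The other fine boundary faces are transversal by (2.5).

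Call the sets $\mathbf N(\gamma)$ and the clusters that are not free the *nodes*. Their interiors are disjoint.

*Step 3: the function $g$.* There is no certificate on the fine grid. By Lemma 2.4, some $g$ is compatible with every node and gives degree zero on each. By Lemma 2.2(a), applied to $\mathbf N(\gamma)$, this $g$ has the same sign at the two ends of each arc $\gamma$.

Now prescribe the following values:

- $-1$ on $\mathbf P_r$ and on the boundary faces of nodes that are contained in $\mathbf P$;
- $+1$ on $\mathbf Q_r$ and on the boundary faces of nodes that are contained in $\mathbf Q$;
- at each gate, the sign of $g$;
- on each arc $\gamma$, the sign of $g$ at its ends, and on each closed curve $\gamma$, the value $+1$.

These prescriptions agree where they overlap. A gate lies in the relative interior of a fine face contained in neither $\mathbf P$ nor $\mathbf Q$, so it is in neither of the first two sets. A curve $\gamma$ meets the other sets only at its ends, and each end lies in the relative interior of a boundary face of $\mathbf N(\gamma)$. If an end lies in $\mathbf P_r$ or $\mathbf Q_r$, so does that face.

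Extend the prescribed function continuously, and call the extension $g$ from now on. By (2.2), the degree on every node is still zero. In addition, $(H,g)$ now has no zero in $\mathbf P_r$, in $\mathbf Q_r$, or in any regular cube.

By smoothing and Sard's theorem, we may approximate $(H,g)$ by a nondegenerate map $F=(G,g)$, again keeping the letter $g$, such that:

- $|G-H|\le\epsilon s$ and $\|G'-H'\|\le\epsilon$ everywhere;
- $g<0$ on $\mathbf P_r$ and $g>0$ on $\mathbf Q_r$;
- the finitely many zeros of $F$ in $\mathbf X_r$ all lie in singular cubes;
- a cluster that is not free has no zero of $F$ on its boundary, and the indices of the zeros inside it sum to $0$.

*Step 4: a plan for moving the zeros.* Assign each zero of $F$ in $\mathbf X_r$ to one singular cube that contains it. Let $d(\mathbf C)$ be the sum of the indices assigned to $\mathbf C$.

In each cluster, choose a rooted spanning tree for the adjacency relation. In a free cluster, let the root be a cube that shares a face with a cube not contained in $\mathbf X$.

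If $\mathbf C'$ is the parent of $\mathbf C$, let $w(\mathbf C,\mathbf C')$ be the sum of $d$ over $\mathbf C$ and its descendants, and put $w(\mathbf C',\mathbf C)=-w(\mathbf C,\mathbf C')$. Summing over neighbors in the tree gives

$$\sum_{\mathbf C'}w(\mathbf C,\mathbf C')=d(\mathbf C)\tag{2.6}$$

for every singular cube, except possibly the roots of free clusters.

*Step 5: moving them.* If we worked along the trees one cube after another, the error could grow with the number of cubes. We avoid this by treating distant cubes simultaneously.

Choose a point $Y_{\mathbf C}\in\Sigma\cap\mathbf C$ in each singular cube. Color each cube by its integer position vector modulo $K$. Adjacent cubes have different colors. Distinct cubes of one color are more than $20s$ apart, so the balls of radius $10s$ about their points $Y_{\mathbf C}$ are disjoint. We treat the $K^m$ colors in a fixed order.

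When its turn comes, a cube $\mathbf C$ holds the zeros first assigned to it. From each neighbor $\mathbf C'$ treated earlier, it also holds zeros of total index $w(\mathbf C',\mathbf C)$, lying within $s$ of $Y_{\mathbf C'}$. All these zeros are within $3s$ of $Y_{\mathbf C}$. By (2.6), their total index is the sum of $w(\mathbf C,\mathbf C')$ over the neighbors not yet treated.

We use Lemma 2.5, with $Y_*=Y_{\mathbf C}$ and $A=H'(Y_{\mathbf C})$, to replace them by new zeros within $s$ of $Y_{\mathbf C}$. Each neighbor $\mathbf C'$ not yet treated receives $|w(\mathbf C,\mathbf C')|$ of the new zeros, each with the sign of $w(\mathbf C,\mathbf C')$ as its index. At the root of a free cluster we create further zeros to balance the total, and assign them to no cube. Zeros held by other cubes keep their positions and indices.

To justify these applications of the lemma, we check that after $q$ colors

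$$|G-H|\le250^q\epsilon s,\qquad \|G'-H'\|\le250^q\epsilon .\tag{2.7}$$

This holds for $q=0$. Suppose it holds for $q$. Since $H(Y_{\mathbf C})=0$, and $H'$ is within $\epsilon$ of $A$ on the ball, the hypotheses of Lemma 2.5 hold with $2\cdot250^q\epsilon$ in place of $\epsilon$. The balls of one color are disjoint, so the bounds in (2.7) grow by a factor of at most $1+2\cdot123<250$. Thus (2.7) holds for $q+1$.

*Step 6: conclusion.* At the end, each remaining zero of $F$ either lies outside $\mathbf X_r$ or was left at the root of a free cluster. In both cases it is within $3s$ of the complement of $\mathbf X$. Hence $F$ has no zero in $\mathbf X'$.

A singular cube is contained in neither $\mathbf P$ nor $\mathbf Q$. The balls in which we changed $F$ are therefore within $11s$ of the complements of both, and they miss $\mathbf P'$ and $\mathbf Q'$. So we still have $g<0$ on $\mathbf P'$ and $g>0$ on $\mathbf Q'$.

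It follows that $g\circ\varphi$ is negative on $\mathbf P$, positive on $\mathbf Q$, and nonzero at every zero of $G\circ\varphi$ in $\overline{\mathbf X}$. By (2.7),

$$\|G\circ\varphi-H\|_1\le 2\cdot\eta/8+\eta/2<\eta .$$

Both statements remain true when $G\circ\varphi$ is replaced by a sufficiently close polynomial map. Then $g\circ\varphi$ has constant sign on each connected set of zeros of that map in $\mathbf X$, so the map does not join $\mathbf P$ to $\mathbf Q$. ∎

The last theorem of this section takes the place of Theorem 2.7 of [11]. Its proof combines Theorem 2.6 with a classical degree argument in the manner of [15] and [19].

**THEOREM 2.7.** *Let $\Gamma$ be a relatively open subset of $\mathbf Z$ that is homeomorphic to an open interval and contains at least one regular zero. Suppose that a compact subarc of $\Gamma$ lies in $\mathbf X$ and has one end in $\mathbf P$ and the other in $\mathbf Q$. Then there is a certificate.*

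The regular zero need not be on the subarc, and there is no condition on the length or direction of the step.

**PROOF OF THEOREM 2.7:** Let $\gamma:\mathbf R\to\Gamma$ be a homeomorphism. For $\alpha<\beta$ and small $\theta>0$, put

$$\mathbf U=\bigl\{Y \bigm| \operatorname{dist}(Y,\gamma[\alpha,\beta])<\min\bigl(\theta,\ \operatorname{dist}(Y,\mathbf Z\setminus\gamma(\alpha,\beta))\bigr)\bigr\}.$$

The zeros in $\mathbf U$ are the points of $\gamma(\alpha,\beta)$, and the zeros on $\partial\mathbf U$ are $\gamma(\alpha)$ and $\gamma(\beta)$. Therefore $\deg((H,g),\mathbf U)$ has the same value $\iota(\alpha,\beta)$ for all continuous $g$ with $g(\gamma(\alpha))<0<g(\gamma(\beta))$.

Given two nested intervals, take $t_0$ inside the smaller, and take $g$ with $g(\gamma(t))=t-t_0$ on the larger. Excision shows that $\iota$ is the same for both. Hence $\iota$ is constant. On a short interval about the regular zero we may take $g$ affine, with gradient $\pm T$, and this gives $\iota=\pm1$.

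Now let $\gamma[\alpha,\beta]$ be the given subarc, oriented from $\mathbf P$ to $\mathbf Q$, and take $\overline{\mathbf U}\subset\mathbf X$. Choose closed balls $\mathbf A\subset\mathbf P$ and $\mathbf B\subset\mathbf Q$ centered at its ends. If $G$ is uniformly close to $H$, then all zeros of the maps $H+t(G-H)$, $0\le t\le1$, on $\partial\mathbf U$ lie in $\mathbf A\cup\mathbf B$. So $\deg((G,g),\mathbf U)=\pm1$ whenever $g<0$ on $\mathbf A$ and $g>0$ on $\mathbf B$.

By (F1), some connected set of zeros of $G$ in $\overline{\mathbf U}$ meets both balls. Thus $H$ joins $\mathbf P$ to $\mathbf Q$ stably, and Theorem 2.6 applies. ∎

## 3. SPECIFIC ALGORITHMS

Section 3.1 describes the search for a certificate on one grid. Section 3.2 gives the full test and proves it complete. Section 3.3 puts the test into a step control.

**ASSUMPTION 3.1.** *The boxes defining $\mathbf X$, $\mathbf P$ and $\mathbf Q$ are rational. For any rational box in $\overline{\mathbf X}$ and any precision, we can compute enclosures of the ranges of $H$ and $H'$. Their widths tend uniformly to zero as the width of the box tends to zero and the precision increases.*

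### 3.1 The test on one grid.

Two standard computations are needed.

The first verifies that a face is transversal. We search for finitely many disjoint rational boxes in its relative interior on which the Krawczyk test [18] succeeds for the restriction of $H$. We also search for a covering of the rest of the face by boxes on which the enclosure of $H$ omits $0$. A successful search proves transversality and gives the zeros and their directions. If the face is transversal, an exhaustive search succeeds, because the Krawczyk test succeeds on small boxes well centered at a nonsingular zero.

The second computes $b(\mathbf W)$ for an admissible $\mathbf W$. We take $g_0$ piecewise linear and compute the degree as in [6]. Alternatively, we may bound $|(H,g_0)|$ from below on $\partial\mathbf W$, and compute the degree of a piecewise linear interpolant whose error is verified to be below that bound.

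**ALGORITHM 3.2.**

1. Input a rational grid and an effort bound $t$.
2. For each face of a cube in $\mathbf X$, unless that face is contained in $\mathbf P$ or in $\mathbf Q$, spend at most $t$ operations on verifying that it is transversal. If this fails, mark the face *undecided*.
3. Merge cubes that share an undecided face. Discard each resulting class that includes a cube not contained in $\mathbf X$. The unions of the other classes are admissible sets $\mathbf W_1,\dots,\mathbf W_N$.
4. Compute the numbers $b(\mathbf W_v)$, and solve the flow problem of Lemma 2.4. If it yields a certificate, return ACCEPT.
5. Enclose $H$, at precision $t$, on the intersection of each cube with $\overline{\mathbf X}$. Retain the intersections whose enclosures contain $0$. If no component of their union meets both $\overline{\mathbf P}$ and $\overline{\mathbf Q}$, return REJECT.
6. Return UNDECIDED.

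### 3.2 The full test.

**ALGORITHM 3.3.** Run Algorithm 3.2 for all pairs of a rational grid and a positive integer $t$, in some order. Stop at the first answer ACCEPT or REJECT.

By a *first-order method* we mean a procedure that learns about the map only by requesting interval enclosures of it and of its Jacobian matrix over boxes in $\overline{\mathbf X}$. Its verdict on whether the map joins $\mathbf P$ to $\mathbf Q$ must be correct for every $C^1$ map for which the answers are valid. We call an enclosure *strict* if it contains the true range in its interior. Any enclosure becomes strict when its bounds are moved outward by a positive amount.

**THEOREM 3.4.** *Let Assumptions 2.1 and 3.1 hold.*

*(a) Algorithm 3.3 accepts if and only if $H$ joins $\mathbf P$ to $\mathbf Q$ stably.*

*(b) It rejects if and only if no map in some $C^1$ neighborhood of $H$ joins $\mathbf P$ to $\mathbf Q$.*

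*(c) If any first-order method reaches a verdict for $H$ from finitely many strict enclosures, then Algorithm 3.3 halts with the same verdict.*

**PROOF OF THEOREM 3.4:** Acceptance implies stable joining, by Theorem 2.3. If the algorithm rejects, then $H$ has no zero on the compact boxes dropped in Step 5. The same is true of all nearby maps, so none of them joins $\mathbf P$ to $\mathbf Q$. In particular, the two answers exclude each other.

Suppose that $H$ joins $\mathbf P$ to $\mathbf Q$ stably. Theorem 2.6 gives a certificate $\mathbf W$ on a rational grid. For that grid and large $t$, no boundary face of $\mathbf W$ is undecided. Then $\mathbf W$ is a union of sets $\mathbf W_v$, and Step 4 accepts by Lemma 2.4. This proves (a).

Suppose that no map near $H$ joins $\mathbf P$ to $\mathbf Q$. Then no connected subset of $\mathbf Z\cap\overline{\mathbf X}$ meets both $\overline{\mathbf P}$ and $\overline{\mathbf Q}$. Otherwise, by (2.4), the maps $H\circ\varphi_t^{-1}$ would join $\mathbf P$ to $\mathbf Q$.

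By (F1), some continuous $g$ is negative on $\overline{\mathbf P}$, positive on $\overline{\mathbf Q}$, and nonzero on $\mathbf Z\cap\overline{\mathbf X}$. On the compact set $\{g=0\}\cap\overline{\mathbf X}$, the function $|H|$ is bounded away from zero. For a fine grid and large $t$, Step 5 therefore drops every box that meets this set, and rejects. This proves (b).

Finitely many strict enclosures for $H$ are valid for every map in a $C^1$ neighborhood of $H$. A verdict based on them holds throughout that neighborhood, so (c) follows from (a) and (b). ∎

### 3.3 The step control.

Let $\mathbf Z_0$ be the component of $\mathbf Z$ that contains the starting point.

**ALGORITHM 3.5.**

1. Input a region $\mathbf P$ all of whose zeros lie in $\mathbf Z_0$. A box about a regular starting point, verified by a parametric interval Newton test, will do.
2. Using any predictor and any step lengths, form a finite or infinite list of candidates $(\mathbf X_j,\mathbf Q_j)$ which, with $\mathbf P$, satisfy Assumptions 2.1 and 3.1.
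3. Interleave the runs of Algorithm 3.3 for these candidates until one is accepted. Output its $\mathbf Q_j$.
4. If a parametric interval Newton test shows that the zeros in $\mathbf Q_j$ all lie on one arc of $\mathbf Z$, replace $\mathbf P$ by $\mathbf Q_j$. Otherwise keep $\mathbf P$. Return to Step 2.

By Theorem 2.3 and induction, every region output meets $\mathbf Z_0$. By Theorem 3.4, Step 3 ends whenever some first-order method can verify one of the candidates from strict enclosures. By Theorem 2.7, it ends whenever a candidate lies along an unbranched path that has a regular point.

## 4. THE EXAMPLES

The examples are worked by hand. In all of them $n=1$, $Y=(x,y)$, and $T=(-H_y,H_x)$. A *small square* is an open square of side $1/2$.

**TEST FUNCTION 1.** *Singular points on an unbranched path.*

$$H=y^2-x^3\qquad\text{or}\qquad H=y\,\bigl(y^2+\max(x,0)^2\bigr).$$

The first zero set has a cusp. The second is the $x$-axis, and all its points with $x\le0$ are singular. No test that proves full rank can pass the cusp or move along the singular half-line. By Theorem 2.7, Algorithm 3.3 accepts every step along either path for which $\mathbf X$ contains the intervening subarc.

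**TEST FUNCTION 2.** *A simple bifurcation.*

$$H=xy,\qquad \mathbf X=(-2,2)^2 .$$

Let $\mathbf P$ be the small square about $(-1,0)$, and let $\mathbf Q$ be the union of the small squares about $(0,1)$ and $(0,-1)$. Take $\mathbf W=[-1,1]^2$, on a grid with $h=2/9$.

Since $T=(-x,y)$, the curve enters at $(\pm1,0)$ and leaves at $(0,\pm1)$. The only gate is the entrance $(1,0)$. Thus $b(\mathbf W)=1$ and $o(\mathbf W)=0$, and $\mathbf W$ is a certificate. The step is accepted, although every connection passes through the singular zero at the origin.

Function values alone cannot verify this step. For $0<\tau<1/2$, the map

$$G=y\left(x-\frac{\tau}{\sqrt{y^2+\tau^4}}\right)$$

differs from $H$ by at most $\tau$. Its zeros in $\mathbf X$ are the $x$-axis and a set in $x>0$ that is disjoint from the axis. So $G$ does not join $\mathbf P$ to $\mathbf Q$.

On the other hand, the maps $xy\pm\tau$ show that no first-order method with strict enclosures can verify a step to a prescribed one of the other three branches.

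**TEST FUNCTION 3.** *A step that needs second derivatives.*

$$H=(x^3-x)\,y^2,\qquad \mathbf X=(-3,3)^2 .$$

Let $\mathbf P$ consist of the small squares about $(\pm1,-1)$ and $(0,1)$. Let $\mathbf Q$ consist of those about $(\pm1,1)$ and $(0,-1)$.

The $x$-axis consists of singular zeros and misses $\mathbf P$ and $\mathbf Q$. It therefore cannot meet the boundary of an admissible set. Since it runs out of $\mathbf X$, it misses every admissible set altogether. Without the axis, no connected set of zeros meets both $\mathbf P$ and $\mathbf Q$. By Theorem 2.3 there is no certificate, and by Theorem 2.6 the connection is not stable in the $C^1$ norm.

It is, however, stable in the $C^2$ norm. Let $\mathbf R_0=[-2,2]\times[-1,1]$, and suppose that a map $G$ close to $H$ in that norm does not join $\mathbf P$ to $\mathbf Q$. By (F1), there is a $g$ that is negative near the three centers in $\mathbf P$, positive near the three in $\mathbf Q$, and such that $(G,g)$ has no zero in $\mathbf R_0$. After subtracting a small constant from $G$, we may assume that the boundary faces of $\mathbf R_0$ on the integer grid are transversal.

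The horizontal sides then carry three entrances with $g<0$ and three exits with $g>0$. On each vertical side $G_{yy}\ne0$, so each has at most one exit. Lemma 2.2(a) gives $\deg((G,g),\mathbf R_0)\ge3-2=1$, a contradiction.

The restriction to first-order methods in Theorem 3.4(c) therefore cannot be dropped.

## 5. SUMMARY AND CONCLUSIONS

For a $C^1$ map, a continuation step can be verified from finitely many strict enclosures of $H$ and $H'$ exactly when some union of cubes satisfies (2.1). Algorithm 3.3 finds such a union whenever there is one. The full-rank hypothesis of earlier interval step controls is thereby replaced by a condition that is both necessary and sufficient for this kind of information.

The result concerns what can be verified, and we have not bounded the cost. A grid has exponentially many cubes as a function of $n$, and we have not implemented the algorithms. A cost bound in terms of the size of the smallest perturbation that breaks the connection remains to be found. So does a corresponding criterion for methods that use higher derivatives.
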